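# Causal Supergraphs and the Consistency of Two Bayesian Networks

Claude

*Autonomous unpublished manuscript*

Two causal models can agree about all the variables they have in common and still contradict each other. Suppose one says that diet ($a$) and smoking ($b$) lead to heart disease ($d$) through arterial plaque ($x$), while inactivity ($c$) acts directly. Another says that smoking and inactivity act through blood pressure ($y$), while diet acts directly. They tell the same story about $a,b,c,d$. But in a model containing both, a chain from $b$ to $d$ must pass through $x$ and $y$. If $x$ comes first then $a$ causes $y$, which the second model denies. If $y$ comes first then $c$ causes $x$, which the first denies.

So when is agreement on the shared variables enough, and how hard is it to detect a contradiction otherwise? The question arises for the recursive Bayesian networks of [Gabbay & Williamson, 2005], whose component graphs are required, two at a time, to have a common *supergraph*. That account also asks that shared variables be *closed* under closest common causes. We shall see that it matters a great deal whether closure is asked of the two graphs only, or of the supergraph too (Section 1).

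Our first main result classifies the graphs $K$ on which the two models may agree (Sections 2, 3, 5 and 6).

| Given | Sought | One always exists if and only if |
|---|---|---|
| any pair | a supergraph | each node of $K$ has at most one parent and at most one child |
| a closed pair | a supergraph | each node of $K$ has at most one parent |
| a closed pair | a closed supergraph | $K$ has no arrows |

In each row, existence is NP-complete for every other fixed $K$. In particular, deciding whether two Bayesian networks are consistent is NP-hard even if they share just three variables and no node has more than two parents.

Our second main result is that closed supergraphs are generated by two simple operations (Section 4). Their existence can therefore be decided, for any overlap, in time $16^d n^{O(1)}$, where $n$ is the number of nodes and $d$ the largest number of parents (Section 5). The procedure is polynomial in the size of two Bayesian networks given with full probability tables. It tests their graphs, not their probabilities. Earlier work is discussed in Section 7.

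## 1 Supergraphs and Closure

Graphs are finite, directed and acyclic, and a *chain* is a directed path. For a set $U$ of nodes of $G$, the *restriction* $G|U$ is the graph on $U$ with an arrow $u\to u'$ whenever $G$ has a chain from $u$ to $u'$ with no interior node in $U$.

If a chain of $G$ has both ends in $U$, deleting its other nodes outside $U$ leaves a chain of $G|U$, its *trace*. Every chain of $G|U$ is such a trace. So restriction preserves ancestry and keeps the arrows between retained nodes, and $(G|U)|U'=G|U'$ for $U'\subseteq U$.

An *exit* of a node $z\notin U$ is a node of $U$ reached from $z$ by a chain with no interior node in $U$. *Entries* are defined dually. The set $U$ is *closed* (under closest common causes) if no node outside $U$ has chains to two members of $U$ that meet only at their start. Equivalently, each node outside $U$ has at most one exit. Indeed, two such chains lead to different exits. Conversely, chains from one node to different exits part for the last time at a node outside $U$.

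Throughout, $G$ and $H$ are graphs on $V$ and $W$. The nodes of $S=V\cap W$ are *shared*, and those of $X=V\setminus S$ and $Y=W\setminus S$ are *private*. Exits and entries refer to $S$ unless we say otherwise.

- $(G,H)$ is a *pair over* $K$ if $G|S=H|S=K$. It is a *closed pair* if moreover $S$ is closed in both graphs.
- A *supergraph* is a graph $F$ on $V\cup W$ with $F|V=G$ and $F|W=H$. It is a *closed supergraph* if moreover $V$ and $W$ are closed in $F$.

If a supergraph $F$ exists then $G|S=F|S=H|S$. If $F$ is closed then $S$ is closed in $F$, because each private node lies outside $V$ or outside $W$. A private node has the same exits in $F$ as in its own graph, so the pair is then closed too.

When constructing a supergraph we shall verify the two restrictions for directed walks. Acyclicity follows, since a cycle would leave a cycle or loop in $G$ or $H$.

Gabbay and Williamson call two Bayesian networks *consistent* if their graphs form a closed pair and they have a *supernet*. This is a Bayesian network on a supergraph whose distribution satisfies the conditional probabilities specified in both. Their Proposition 2 states that the supernet can then be chosen closed. Their Proposition 3 infers that the networks give the shared variables the same distribution. The inference is sound, but the two propositions fail.

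EXAMPLE 1. Let $G$ be $x_1\to c\leftarrow x_2$, where $x_1,x_2$ are fair coins and $c=x_1\wedge x_2$. Let $H$ be $y\to c$, where $y$ is a fair coin, $p(c=1|y=1)=9/16$ and $p(c=1|y=0)=1/16$. The pair is closed. For a supernet, make $y$ a parent of $x_1$ and $x_2$, let each independently equal $y$ with probability $3/4$, and put $c=x_1\wedge x_2$. So the networks are consistent. Yet $p(c=1)$ is $1/4$ in the first and $5/16$ in the second.

The supergraph here contains a common cause that is hidden from $G$. Closed supergraphs exclude this, so their existence is a separate requirement, and we shall study both.

## 2 When Agreement Suffices

Over simple overlaps the two accounts of each arrow can be run in series. We join the outputs of one to the inputs of the other, much as in the self-fibring of [Gabbay & Williamson, 2005, Section 10].

PROPOSITION 2. *Let $(G,H)$ be a pair over $K$.*

*(i) If the pair is closed and $K$ has no arrows, there is a closed supergraph.*

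*(ii) Suppose each node of $K$ has at most one parent. If the pair is closed, or if each node of $K$ has at most one child, there is a supergraph.*

**Proof.** (i) Take $G\cup H$. A walk between nodes of $V$ with non-empty interior in $Y$ would have shared ends and give an arrow of $K$. So the restriction to $V$ is $G$. The exits in $V$ of a node of $Y$ are its exits in $H$, so $V$ is closed. The same goes for $W$.

(ii) For an arrow $s\to t$ of $K$, let $L(s,t)$ consist of the parents of $t$ in $G$ that equal $s$ or are private with entry $s$. Let $R(s,t)$ consist of the children of $s$ in $H$ that equal $t$ or are private with exit $t$. Both sets are non-empty. Give $F$ three kinds of arrow:

1. those of $G$ that end in $X$, or begin at a private node with no entry;
2. those of $H$ that begin in $Y$, or end at a private node with no exit;
3. all arrows from $L(s,t)$ to $R(s,t)$, for each $s\to t$ in $K$.

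An arrow of $G$ that is not of kind 1 has the form $z\to t$ with $z\in L(s,t)$ for some $s$. It appears in $F|V$ by way of $R(s,t)$.

Conversely, take a walk of $F$ from $z\in V$ to $z'\in V$ with interior in $Y$, other than a single arrow of kind 1. Then $z'\in S$, and all arrows after the first are of kind 2. The first is not of kind 2, for it would end at a node with no exit. So it runs from $z\in L(s,t)$ to some $r\in R(s,t)$. If $r=t$ then $z'=t$. Otherwise $r$ has entry $s$ and exits $t$ and $z'$, and either hypothesis gives $z'=t$. Thus $z\to z'$ is in $G$, and $F|V=G$.

Reversing arrows and exchanging $G$ with $H$ gives $F|W=H$. The last step now requires that a node of $X$ with an exit have at most one entry. This holds because no node of $K$ has two parents. ■

In particular, two graphs that share at most two variables have a supergraph whenever they agree on them.

## 3 Three Shared Variables

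With three shared variables a supergraph may have to interleave two chains, and the choice of interleaving can encode a truth assignment.

PROPOSITION 3. *It is NP-hard to decide whether a closed pair over $a\to c\leftarrow b$ has a supergraph, even if every node has at most two parents.*

**Proof.** We reduce from positive one-in-three satisfiability, which is NP-complete [Schaefer, 1978], [Garey & Johnson, 1979]. Given $m$ triples $\{p_r,q_r,s_r\}$ of propositional variables, it asks for an assignment that makes exactly one member of each triple true. Form the words

$$g=0\;a\;1\;\prod_{r=1}^m(a\;0\;1\;0),\qquad h=\bot\;a\;\top\;\prod_{r=1}^m(a\;\bot\;p_r\;\bot\;q_r\;\bot\;s_r\;\bot),$$

of lengths $k$ and $l$. Call the symbols other than $a$ *letters*. The occurrences of $a$ cut each word into $m+2$ non-empty *segments*.

The private nodes of $G$ are the letters $0,1$ and the *spine nodes* $u_1,\dots,u_k$. There is an arrow from $b$ to each letter, and the other arrows are

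$$a\to u_1\to u_2\to\cdots\to u_k\to c,\qquad g_i\to u_i\quad(1\le i\le k).$$

Build $H$ in the same way from $h$, with its own letters and spine nodes $v_1,\dots,v_l$. Each node has at most two parents, and each private node has sole exit $c$. So this is a closed pair of the required form.

*From an assignment to a supergraph.* Let $\varphi$ be a solution, with values $0$ and $1$, and put $\varphi(\bot)=0$, $\varphi(\top)=1$ and $\varphi(a)=a$. Applying $\varphi$ to $h$ and collapsing runs of equal symbols gives $g$. So there is a non-decreasing surjection $f$ from positions of $h$ to positions of $g$ with $g_{f(j)}=\varphi(h_j)$.

Start with $H$. For each letter $y$, replace $b\to y$ by $b\to\varphi(y)\to y$. Insert $u_i$ into the spine just after the last $v_j$ with $f(j)=i$. The result restricts to $H$ on $W$. On $V$, each arrow $h_j\to v_j$ yields $g_{f(j)}\to u_{f(j)}$. The remaining arrows yield $b\to0$, $b\to1$ and $a\to u_1\to\cdots\to u_k\to c$. So the restriction to $V$ is $G$.

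*From a supergraph to an assignment.* Let $F$ be a supergraph. In $F$ the nodes $a,b$ have no parents and $c$ has no children. The descendants of $a$ are $c$ and the spine nodes.

*Step 1: the two spines merge into one chain.* Choose a spine node with no spine node among its ancestors. It is $u_1$ or $v_1$. Steps 1 and 2 are symmetric in $G$ and $H$, so suppose it is $u_1$. Then $a\to u_1$ is in $F$, and there is a chain from $b$ to $u_1$ whose interior consists of letters.

Take any chain from $u_1$ to $c$, and let $z$ be its first node in $W$. In $H$, one parent of $z$ is $a$, and another is $b$ or a letter. Hence $z=v_1$. Taking traces, we see that every chain from $u_1$ to $c$ contains all the spine nodes. Fix one such chain. A further arrow between its nodes would create a cycle or a shortcut, so there is none. Call this chain the spine of $F$.

*Step 2: segments correspond.* A chain from $a$ or $b$ to $c$ joins the spine at some node $t$ and then follows it. Its traces contain spine nodes, so there are a first $u_i$ and a first $v_j$ at or after $t$. Call $(i,j)$ an *$a$-match* or a *$b$-match*, according to where the chain starts. Since both indices increase weakly along the spine, matches do not cross: there are no matches $(i,j),(i',j')$ with $i<i'$ and $j>j'$. Traces give three further facts.

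- In an $a$-match, $g_i=a$ or $i=1$.
- In a $b$-match, $g_i$ and $h_j$ are letters, and the chain begins $b\to g_i\to h_j\to t$ or $b\to h_j\to g_i\to t$.
- In either word, every position of $a$ occurs in an $a$-match, and every position of a letter occurs in a $b$-match.

Let $\alpha_1<\dots<\alpha_{m+1}$ and $\beta_1<\dots<\beta_{m+1}$ be the positions of $a$ in $g$ and $h$. As $u_1$ is first on the spine, the only match with $i=1$ is $(1,1)$. So each $\beta_r$ is matched with some $\alpha_{\sigma(r)}$. Between $\beta_r$ and $\beta_{r+1}$ lies the position of a letter. It is matched with the position of a letter, which must lie strictly between $\alpha_{\sigma(r)}$ and $\alpha_{\sigma(r+1)}$. Hence $\sigma$ is strictly increasing, and so is the identity. It follows that $b$-matches join positions in corresponding segments.

*Step 3: letters receive values.* Call $g_i$ and $h_j$ *partners* if $(i,j)$ is a $b$-match. Partners are adjacent in $F$. We claim that a letter with two partners is a parent of both.

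By symmetry it suffices to treat a letter $y$ of $h$, with partners $x\ne x'$. Suppose $x\to y$. We cannot have $y\to x'$, as $x\to x'$ is not in $G$. So a chain that makes $x'$ and $y$ partners begins $b\to x'\to y\to t$, and its match $(i,j)$ has $g_i=x'$. But the chain beginning $b\to x\to y\to t$ has the same match and gives $g_i=x$. This contradiction proves the claim.

Suppose a letter $y$ of $h$ had both $0$ and $1$ as partners. It would be a parent of both, so by the claim neither would have another partner. But the first two segments make $\bot$ a partner of $0$ and $\top$ a partner of $1$. Therefore each letter $y$ of $h$ has a unique partner $\varphi(y)$, and $\varphi(\bot)=0$.

Finally, compare corresponding segments $0\,1\,0$ and $\bot\,p_r\bot\,q_r\bot\,s_r\bot$. The middle position of the first is matched, so one of the three variables has value 1. If two did, both would be matched with that position. As matches do not cross, so would a $\bot$ between them, contrary to $\varphi(\bot)=0$. Thus $\varphi$ is a solution. ■

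## 4 Closed Supergraphs: Structure

In the supergraph just built, $0$ and $1$ are common causes hidden from $H$. Once these are forbidden, supergraphs acquire a recursive structure.

A *mechanism* is a graph whose nodes are a fixed set of parentless *inputs*, an *output*, and *inner* nodes, each of which has a chain to the output. The name of the output is immaterial. In comparing mechanisms we treat inputs and output as shared and inner nodes as private, and restrictions always retain the inputs and output. Write $A\approx B$ if mechanisms $A$ and $B$ have a closed supergraph. Such a supergraph is itself a mechanism.

Let $S$ be closed in $G$ and let $c\in S$. The mechanism $G^c$ has inputs $S\setminus\{c\}$ and output $c$, and its inner nodes are the private nodes with exit $c$. Its arrows are those of $G$ that end at $c$ or at an inner node.

PROPOSITION 4. *A closed pair has a closed supergraph if and only if $G^c\approx H^c$ for every $c\in S$.*

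**Proof.** Let $F$ be a closed supergraph. Then $S$ is closed in $F$, and the inner nodes of $F^c$ are those of $G^c$ and $H^c$. A chain of $F$ with private interior lies in $F^c$ if it ends at $c$ or at one of these nodes. So $F^c$ restricts to $G^c$ and $H^c$, and it inherits closure from $F$.

Conversely, take the union of closed supergraphs $F_c$ of $G^c$ and $H^c$. Add the private nodes with no exit, together with the arrows of $G$ and $H$ that end at them. Consider a walk that ends in $V$ and has interior in $Y$. If it ends at a private node with no exit, it is a single arrow of $G$. Otherwise, following it backwards shows that it lies in a single $F_c$. So the restriction to $V$ is $G$. Each node of $Y$ belongs to at most one $F_c$, and so has at most one exit in $V$. The same goes for $W$. ■

The *union* of mechanisms with disjoint inner nodes identifies their inputs and their outputs. A *wire* is a mechanism consisting of one arrow from an input to the output. A *branch* is a wire, or a mechanism containing no wire whose inner nodes induce a non-empty connected graph, directions being ignored.

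Every mechanism is the union of a unique set of branches, possibly empty. There are no more of them than the output has parents. The branches of a union are those of its members, and only wires can occur in more than one member.

A *head* $T$ is a graph with an output and at least one inner node, but no inputs, such that each inner node has a chain to the output and the underlying undirected graph has no cut vertex. Given a mechanism $A_t$ for each inner node $t$ of $T$, the *graft* $T\langle A_t\rangle$ is formed by identifying the output of $A_t$ with $t$. It is a branch.

PROPOSITION 5. *Every branch other than a wire is a graft in exactly one way.*

**Proof.** Delete the inputs and ignore directions. The remaining graph is connected, and the output $o$ is not a cut vertex. So $o$ lies in exactly one block $T$, a block being a maximal connected subgraph with no cut vertex of its own.

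Deleting the edges of a block leaves components that each contain exactly one of its nodes. Here the component of $o$ is $\{o\}$. Every chain to $o$ from the component of $t\neq o$ passes through $t$. So that component, with its arrows from the inputs, is a mechanism $A_t$ with output $t$. Chains from $T$ to $o$ stay in $T$, so $T$ is a head. Conversely, the head of any graft is the block containing $o$, which gives uniqueness. ■

Suppose the inner nodes of a mechanism $F$ are divided between $X$ and $Y$. Restriction commutes with unions, and $V,W$ are closed in a union just when they are closed in each member. If $F=T\langle F_t\rangle$ and the inner nodes of $T$ lie in $X$, then

$$F|V=T\langle F_t|V\rangle,\qquad F|W=\bigcup_t F_t|W. \tag{1}$$

The second equation holds because a chain that reaches $t$ can continue to the output, and can meet no other node of $W$. For the same reason, each inner node of $F_t$ has as many exits, in $V$ or in $W$, in $F$ as in $F_t$. The inner nodes of $T$ have just one exit in $W$. So $V,W$ are closed in $F$ just when they are closed in every $F_t$.

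The next result shows that (1), or its mirror image, always applies.

PROPOSITION 6. *If $V$ and $W$ are closed in $T\langle F_t\rangle$, then the inner nodes of $T$ all lie in $X$ or all lie in $Y$.*

**Proof.** For $z\in X$ let $\nu(z)$ be its exit in $W$, and for $z\in Y$ its exit in $V$. This is the output $o$, or a descendant of $z$ on the other side. Consider an arrow $z\to z'$ from an inner node. Either $\nu(z)=z'$, or $z,z'$ are on the same side and $\nu(z)=\nu(z')$.

For an inner node $w$, let $D_w$ be the set of nodes taken to $w$ by one or more applications of $\nu$. It contains neither $w$ nor $o$. With inputs deleted, the alternative above shows that any edge with one end in $D_w$ has its other end in $D_w\cup\{w\}$. So $w$ separates $D_w$ from $o$.

No third node can separate a node of $T$ from $o$, as $T$ has no cut vertex. Hence $\nu(t)=o$ for all inner nodes $t$ of $T$, and adjacent ones are on the same side. The result follows because $T-o$ is connected. ■

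PROPOSITION 7. *The relation $\approx$ is the least symmetric relation on mechanisms that obeys these rules, where the mechanisms combined have disjoint inner nodes.*

*(a) $A\approx A$ if $A$ is empty or a wire.*

*(b) If $A_1\approx B_1$ and $A_2\approx B_2$, then $A_1\cup A_2\approx B_1\cup B_2$.*

*(c) If $T$ is a head and $A_t\approx B_t$ for each of its inner nodes, then $T\langle A_t\rangle\approx\bigcup_t B_t$.*

**Proof.** Rule (a) is trivially sound. For (b), take the union of closed supergraphs for the premises. For (c), graft them onto $T$ and use (1).

Conversely, we use induction on the number of arrows in a closed supergraph $F$. If $F$ is empty or a wire, (a) applies. If it has several branches, divide them into two non-empty sets and use (b). Otherwise $F$ is a graft by Proposition 5. Proposition 6 and (1) then give an instance of (c) or its mirror image. ■

## 5 Closed Supergraphs: Complexity

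These rules can be searched by dynamic programming, in the manner of the tree alignment algorithm of [Jiang *et al.*, 1995]. Let $d(z)$ be the number of parents of $z$. Sums below range over the nodes of $G$ and of $H$ separately. Thus $N=\sum_z2^{d(z)}$ is the number of probabilities needed to specify Bayesian networks on $G$ and $H$ with two-valued variables.

PROPOSITION 8. *For graphs $G,H$ with $n$ nodes in all, each with at most $d$ parents, one can find a closed supergraph, or determine that none exists, in time $16^dn^{O(1)}$. The running time is also polynomial in $N$.*

**Proof.** First check that $(G,H)$ is a closed pair. By Proposition 4 it remains to test $G^c\approx H^c$ for each $c$.

Attach the mechanism $G^c$ to $c$. Whenever $T\langle A_t\rangle$ is a branch of an attached mechanism, attach $A_t$ to $t$. By Proposition 5, each inner node $z$ receives exactly one mechanism, which has at most $d(z)$ branches. A *piece at $z$* is the union of a subset of the branches of the mechanism attached to $z$. Define the pieces of $H^c$ likewise.

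If an instance of (b) or (c) has a pair of pieces as its conclusion, its premises are also pairs of pieces. We may ignore instances of (b) in which a premise equals the conclusion. Every premise then has fewer arrows in total than the conclusion. So we can tabulate $\approx$ on pairs of pieces in order of size.

Consider pieces $A,B$ with $\alpha$ and $\beta$ branches. There are at most $3^{\alpha+\beta}$ instances of (b) to try, since each branch goes to the first member, the second or, if it is a wire, both. Summed over all pieces at $z$ and at $z'$, this is at most $4^{d(z)}4^{d(z')}$.

To try (c) when $A=T\langle A_t\rangle$, take the inner nodes of $T$ in turn. Maintain the family of sets of branches of $B$ that can be distributed among the nodes treated so far, starting with the empty set alone. At node $t$, the new family consists of the unions $U\cup U'$ such that $U$ is in the old family, $A_t\approx U'$, and $U,U'$ share only wires. The rule applies just when the final family contains $B$. Each node needs at most $4^\beta$ look-ups, which sums to at most $5^{d(z')}$ over the pieces at $z'$. Each private node is an inner node of at most one head. The mirror image of (c) is treated in the same way.

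The total number of look-ups is therefore

$$O\Big(\big(\textstyle\sum_z4^{d(z)}\big)^2+n\sum_z5^{d(z)}\Big),$$

each with overhead polynomial in $n$. This number is both $O(16^dn^2)$ and $O(N^4)$. By recording successful instances we obtain a derivation, and hence a closed supergraph. ■

The dependence on $d$ cannot be made polynomial unless P = NP, even for two accounts of a single arrow.

PROPOSITION 9. *With no bound on the number of parents, it is NP-hard to decide whether a closed pair over $a\to c$ has a closed supergraph.*

**Proof.** Given positive integers $s_1,\dots,s_n$ in unary with sum $m\beta$, it is NP-hard to decide whether they can be divided into $m$ groups of sum $\beta$. This follows from the strong NP-completeness of 3-Partition [Garey & Johnson, 1979]. We may assume that $m\ge2$ and, by doubling, that each $s_i\ge2$.

For $k\ge2$, let $P_k$ be the head $t_1\to\cdots\to t_k\to o$ with the extra arrow $t_1\to o$. Let $Q_k$ result from grafting the wire from $a$ at every inner node of $P_k$. Let $R$ be the union of $\beta$ copies of $Q_{n+1}$. With output $c$ and disjoint copies throughout, put

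$$G=P_m\langle R,\dots,R\rangle,\qquad H=Q_{s_1}\cup\dots\cup Q_{s_n}.$$

This is a closed pair over $a\to c$, of polynomial size.

Suppose the required groups exist. By (a) and (c), $Q_{n+1}$ is related by $\approx$ to the wire. So by (c), $Q_{s_i}$ is related to a union of $s_i$ copies of $Q_{n+1}$. By (b), $R$ is related to the union of the $Q_{s_i}$ in any one group. A last use of (c) gives $G\approx H$.

For the converse, consider a closed supergraph of two mechanisms that have no wires as branches. It has none itself. By Proposition 6 and (1), each of its branches combines one branch $T\langle A_t\rangle$ from one side with disjoint sets $B_t$ of branches from the other, where $A_t\approx B_t$. Say that the former *absorbs* the latter. Every branch on either side absorbs or is absorbed, in exactly one branch of the supergraph. If each $A_t$ has a chain from $a$ to its output, so does each $B_t$. The number of branches absorbed is then at least the number of inner nodes of $T$.

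Now let $G\approx H$. No branch of $H$ can absorb, since $G$ has only one branch and $s_i\ge2$. So $H$ divides into $H_1,\dots,H_m$ with $R\approx H_j$. In a closed supergraph of $R$ and $H_j$, no copy of $Q_{n+1}$ can absorb, since $H_j$ has at most $n$ branches. So each $Q_{s_i}$ in $H_j$ absorbs at least $s_i$ of the $\beta$ branches of $R$. Each group thus has sum at most $\beta$, and hence exactly $\beta$. ■

Note that, by the same count, two copies of $Q_2$ have no closed supergraph, though they have a supergraph by Proposition 2. So the two requirements differ even before probabilities are considered.

## 6 Arbitrary Overlaps and Recursive Networks

We can now complete the classification.

PROPOSITION 10. *Fix a graph $K$.*

*(i) Every pair over $K$ has a supergraph if and only if each node of $K$ has at most one parent and at most one child.*

*(ii) Every closed pair over $K$ has a supergraph if and only if each node of $K$ has at most one parent.*

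*(iii) Every closed pair over $K$ has a closed supergraph if and only if $K$ has no arrows.*

*In each case, if $K$ fails the condition then the corresponding existence problem is NP-complete.*

**Proof.** Sufficiency is Proposition 2. The problems are in NP because restrictions and exits can be computed in polynomial time.

If $K$ fails the condition, it has a subgraph $K_0$, not necessarily induced, over which we have a reduction. For $a\to c\leftarrow b$ use Proposition 3. For $a\leftarrow c\to b$, needed only in (i), reverse all arrows in that proposition. For (iii) use Proposition 9.

Given a pair $(G_0,H_0)$ over $K_0$, add the remaining nodes and arrows of $K$ to both graphs, and call these *new*. A cycle through a new arrow would give a cycle in $K$. So we obtain a pair $(G,H)$ over $K$, in which private nodes have the same exits as before. Adding the new nodes and arrows to a supergraph of $(G_0,H_0)$ gives one of $(G,H)$.

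Conversely, let $F$ be a supergraph of $(G,H)$. Every arrow of $F$ at a new node is an arrow of $G$ or $H$, and so is new. A chain of $F$ between shared nodes with non-empty interior in $Y$ is a chain of $H_0$, so it yields an arrow of $K_0$, never a new one. The same goes for $X$. Hence deleting the new nodes and arrows from $F$ leaves a supergraph of $(G_0,H_0)$.

Neither operation changes the exits of private nodes in $V$ or $W$, so both preserve closure. This transfers the reductions to $K$. Their negative instances show that the conditions are necessary. ■

In a recursive Bayesian network some variables take Bayesian networks as values. It is *consistent* if values can be assigned to these variables so that the chosen networks, together with the top-level network, are pairwise consistent.

PROPOSITION 11. *Let variables have at most two values, and let networks be given with full probability tables.*

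*(i) Consistency of two Bayesian networks is NP-hard, even with three shared variables and at most two parents per node. So is consistency of recursive Bayesian networks of depth two.*

*(ii) For a finite recursive Bayesian network, one can decide in polynomial time whether values can be assigned so that every two of the resulting graphs have a closed supergraph.*

**Proof.** (i) Take the graphs of Proposition 3 and set every conditional probability to $1/2$. Any supergraph with the uniform distribution is a supernet. So the networks are consistent just when a supergraph exists. For the recursive case, make them the sole values of two variables in a top-level network without arrows. That network shares no variable with either, and so is consistent with both.

(ii) Apply Proposition 8 to each pair of values of distinct network variables, counting the top-level network as a fixed value. Each failure forbids one pair of choices. This is an instance of 2-satisfiability, which is solvable in linear time [Aspvall *et al.*, 1979]. ■

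## 7 Related Work

*Restriction, supergraphs and closure* are taken from [Gabbay & Williamson, 2005, Section 4], which does not consider how hard they are to test. Restriction is the directed part of the latent projection of [Pearl & Verma, 1995]. A set is closed just when that projection has no bidirected edges.

*Graphical compatibility* [Faller *et al.*, 2024] asks whether given graphs are latent projections of one graph. For two graphs without bidirected edges this is the existence of a closed supergraph. Further hidden variables do not help, since restricting to $V\cup W$ preserves exits. The closest result known to us is in [Jahn & Janzing, 2026], which characterises compatibility for complete lists of two-variable graphs and shows that computing the distance to a compatible list is NP-hard. Propositions 7 to 10 treat two graphs of arbitrary size. They give a characterisation, a fixed-parameter algorithm, and hardness of exact compatibility.

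*Integration of overlapping data sets* [Tillman *et al.*, 2008], [Triantafillou & Tsamardinos, 2015] looks for structures that fit observed independencies, by search or by satisfiability solving. There the marginal graphs need not be known arrow by arrow, as they are here. Hardness results for *combining models* include [Peña, 2011], on optimising a consensus graph over a common set of variables, and [Alrajeh *et al.*, 2020], on models equipped with structural equations.

*Alignment of unordered trees* is polynomial for bounded degree and NP-hard in general [Jiang *et al.*, 1995]. Propositions 8 and 9 follow that pattern, and the idea of tabulating over sets of branches comes from there. What makes it applicable to arbitrary causal graphs is Proposition 6: a closed supergraph cannot mix the two graphs within a head.

## 8 Conclusion

Agreement on shared variables guarantees a common causal graph only when the shared graph consists of disjoint chains or, for closed pairs, has no node with two parents. Closure has quite different effects according to where it is imposed. Imposed on the pair alone, it lets consistent networks disagree about a shared variable, and consistency is NP-hard even for sparse networks. Imposed on the supergraph, it removes the disagreement and makes the graphical test polynomial in the size of the networks.

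We have not settled the complexity of finding probabilities to go with a closed supergraph, or of merging three or more graphs at once.

## BIBLIOGRAPHY

[Alrajeh *et al.*, 2020] D. Alrajeh, H. Chockler & J. Y. Halpern. Combining experts' causal judgments. *Artificial Intelligence*, **288**, 2020. arXiv:2005.10180.

[Aspvall *et al.*, 1979] B. Aspvall, M. F. Plass & R. E. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Information Processing Letters*, **8**, 121–123, 1979.

[Faller *et al.*, 2024] P. M. Faller, L. C. Vankadara, A. A. Mastakouri, F. Locatello & D. Janzing. Self-compatibility: evaluating causal discovery without ground truth. In *Proceedings of AISTATS*, 2024. arXiv:2307.09552.

[Gabbay & Williamson, 2005] D. Gabbay & J. Williamson. Recursive causality in Bayesian networks and self-fibring networks. In *Laws and Models in Science*. King's College Publications, 2005.

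[Garey & Johnson, 1979] M. R. Garey & D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[Jahn & Janzing, 2026] E. Jahn & D. Janzing. Evaluating bivariate causal statements based on mutual compatibility. In *Proceedings of ICML*, 2026. arXiv:2606.00278.

[Jiang *et al.*, 1995] T. Jiang, L. Wang & K. Zhang. Alignment of trees: an alternative to tree edit. *Theoretical Computer Science*, **143**, 137–148, 1995.

[Pearl & Verma, 1995] J. Pearl & T. S. Verma. A theory of inferred causation. In *Logic, Methodology and Philosophy of Science IX*, pp. 789–811. Elsevier, 1995.

[Peña, 2011] J. M. Peña. Finding consensus Bayesian network structures. *Journal of Artificial Intelligence Research*, **42**, 661–687, 2011.

[Schaefer, 1978] T. J. Schaefer. The complexity of satisfiability problems. In *Proceedings of the 10th ACM Symposium on Theory of Computing*, pp. 216–226, 1978.

[Tillman *et al.*, 2008] R. E. Tillman, D. Danks & C. Glymour. Integrating locally learned causal structures with overlapping variables. In *Advances in Neural Information Processing Systems 21*, 2008.

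[Triantafillou & Tsamardinos, 2015] S. Triantafillou & I. Tsamardinos. Constraint-based causal discovery from multiple interventions over overlapping variable sets. *Journal of Machine Learning Research*, **16**, 2147–2205, 2015.
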